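# Worst-Case $\Theta(\varepsilon^{-8/5})$ Stagnation of Row-Nested Multilevel Gradient-Regularized Newton Methods under an Initial-Distance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $\mathcal O(k^{-2})$ bounds for multilevel gradient-regularized Newton methods depend on the radius of the initial sublevel set. We show that if only the initial distance to a minimizer is bounded, no convergence rate holds uniformly in the dimension and in the tolerance $\varepsilon$ of the classical level test. We consider convex objectives with bounded, Lipschitz-continuous Hessians, a fixed regularization constant, and a fixed number of row-nested restriction operators with orthonormal rows. As $\varepsilon\to0$, the worst-case number of iterations needed to reach a fixed, sufficiently small accuracy is $\Theta(\varepsilon^{-8/5})$. The lower bound needs only two levels and $\mathcal O(\ln\ln(1/\varepsilon))$ variables. For $\varepsilon=0$, the two-level method can fail to converge in function value on the sequence space $\ell^2$. In contrast, the full-space, look-ahead, and cubic-regularized variants have polynomial rates in terms of the initial distance.

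**Key words.** multilevel optimization, regularized Newton methods, convex optimization, lower bounds, row-nested restriction operators

**MSC codes.** 90C25, 90C60, 65K05

## 1. Introduction

Let $f$ be convex with an $L$-Lipschitz Hessian. Shifting the Hessian by a multiple of $\sqrt{L\|\nabla f(x_k)\|}$ gives Newton's method a global $\mathcal O(k^{-2})$ rate [4, 7]. This is the rate of cubic regularization [8], obtained with one linear system per iteration. Multilevel versions solve a smaller system whenever a restriction operator $R_i$ retains enough of the gradient.

Two tests have been used for this decision. Tsipinakis and Parpas [10] proved the $\mathcal O(k^{-2})$ rate under the *look-ahead test*
$$\|R_i\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|,\qquad \|R_i\nabla f(x_{k+1})\|\ge\sigma\|\nabla f(x_{k+1})\|,\tag{1.1}$$
which requires a trial step. Tsipinakis and Voigt [11] replaced it by the *pre-step test* of Gratton, Sartenaer, and Toint [5],
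$$\|R_i\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|,\qquad \|R_i\nabla f(x_k)\|\ge\varepsilon .\tag{1.2}$$
They obtained the same rate for two levels and for row-nested hierarchies, with constants that depend on $\varepsilon$.

All these bounds involve the sublevel-set radius $D=\sup\{\|x-x^*\|:f(x)\le f(x_0)\}$. This can be arbitrarily larger than the initial distance $\|x_0-x^*\|$, which suffices for the analysis of gradient descent. We ask what remains of the results of [11] when only the initial distance is bounded. The answer separates the two tests.

**Contributions.** We consider convex objectives with bounded, Lipschitz-continuous Hessians, restriction operators with orthonormal rows, and a fixed constant $L$ in the regularization. All results hold for every $\sigma\in(0,1)$.

Theorem 2.1 shows that the two-level method, started at a bounded distance from the unique minimizer, can keep a constant objective gap for $\Omega(\varepsilon^{-8/5})$ iterations. The example has $\mathcal O(\ln\ln(1/\varepsilon))$ variables. Hence no rate in terms of the initial distance, however slow, is uniform in $\varepsilon$ and the dimension. For $\varepsilon=0$, Theorem 2.2 gives a single function on $\ell^2$ that has a minimizer and on which the stagnation never ends.

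Theorem 3.2 extends the example to every row-nested hierarchy whose smallest dimension and codimension are at least of order $\ln\ln(1/\varepsilon)$. It also proves the matching upper bound. Finally, Proposition 3.3 shows that a dimension-free polynomial rate holds if one omits the coarse levels, uses (1.1), or uses cubic regularization. The stagnation therefore comes from combining gradient regularization with the pre-step test.

### 1.1. Related work

The closest works are [10, 11]. We use the one-step estimates of [10]. From [11] we take the observation that row-nestedness controls a step whose successor is not on a higher level. Neither paper gives a lower bound. Our examples do not contradict [11], whose constants depend on both $D$ and $\varepsilon$.

Sublevel-set radii also appear in the analysis of block coordinate descent [1]. For that method, Kamri et al. [6] compute worst-case bounds under an initial-distance condition and find them only slightly worse than the usual ones. Bolte and Pauwels [2] construct smooth convex functions on which the iterates of exact block minimization do not converge. It is classical that gradients can vanish along an unbounded sequence that is not minimizing; see, e.g., [9]. Here such a sequence is generated by regularized Newton steps, infinitely many of which use the full space.

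We prescribe the iterates first and interpolate a function afterwards, following the strategy of Cartis, Gould, and Toint [3]. Most of our work goes into making the interpolant convex while keeping its minimizer near $x_0$.

### 1.2. Main assumptions and notation

Fix $L,H,D_0>0$ and $\sigma\in(0,1)$.

**Assumption 1.1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable. Its Hessian is $L$-Lipschitz and has norm at most $H$. It has a minimizer $x^*$ with $\|x_0-x^*\|\le D_0$.*

**Assumption 1.2.** *The operators $R_i\in\mathbb R^{n_i\times n}$, where $n_1<\dots<n_\ell<n$, have orthonormal rows. They are row-nested: $R_i$ consists of the first $n_i$ rows of $R_\ell$.*

Assumption 1.2 includes the nested coordinate restrictions used in the experiments of [11]. We write $R_{\ell+1}=I$, $P_i=R_i^\top$, $f^*=f(x^*)$, $g_k=\nabla f(x_k)$, and $s_k=x_{k+1}-x_k$. The method of [11] is the following.

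> **Algorithm 1.1 (multilevel regularized Newton).** For $k=0,1,\dots$, stop if $g_k=0$. Otherwise let $i=i_k$ be the smallest index in $\{1,\dots,\ell\}$ satisfying (1.2), or $\ell+1$ if there is none. Set
> $$\alpha_k=\sqrt{L\|R_ig_k\|/2},\qquad x_{k+1}=x_k-P_i\big(R_i\nabla^2f(x_k)P_i+\alpha_kI\big)^{-1}R_ig_k .$$

A step is *fine* if $i_k=\ell+1$ and *coarse* otherwise. The two-level method is the case $\ell=1$, for which we write $R=R_1$.

**Organization.** Section 2 constructs the two-level example. Section 3 treats row-nested hierarchies, proves the upper bound, and analyzes the three variants. Section 4 concludes.

## 2. Stagnation of the two-level Newton method with gradient regularization

**Theorem 2.1.** *There are $\eta_0,\varepsilon_0,C_0>0$, depending only on $\sigma,L,H,D_0$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are $n\le C_0\ln\ln(1/\varepsilon)$, a coordinate restriction $R$, and a pair $(f,x_0)$ satisfying Assumption 1.1, such that the two-level method gives*
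$$f(x_k)-f^*>\eta_0\qquad\text{for all }k\le\varepsilon^{-8/5}/C_0 .$$
*The function $f$ has a unique minimizer and bounded sublevel sets.*

**Theorem 2.2.** *On the sequence space $\ell^2$ there are a coordinate restriction $R$ and a pair $(f,x_0)$ satisfying Assumption 1.1 for which the two-level method with $\varepsilon=0$ gives $\inf_kf(x_k)>f^*$.*

The construction alternates between two regimes. In the first, all steps are fine. In the second, each coarse step creates a large gradient in a direction of high curvature. This forces a fine step whose regularization is far too large, so the coarse coordinates become much more mobile than the others.

At any time, one coordinate accounts for most of the gap. We transfer this role from a coarse coordinate $u_{j-1}$ to a non-coarse coordinate $v_j$, and then to a coarse coordinate $u_j$ that lies much farther out. The total decrease of the objective over all transfers is small.

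### 2.1. Construction of the iterates

Until the final rescaling we take $L=2$. Thus $\alpha^2=\|Rg\|$ at a coarse step and $\alpha^2=\|g\|$ at a fine step, and every step has length at most $\alpha$. Put
$$\tau=\frac{\sqrt{1-\sigma^2}}{\sigma},\quad M=\max\Big\{1,\frac2\tau\Big\},\quad \beta=\tau\Big(1+\frac1{4M^2}\Big),\quad B=\frac3\beta,\quad \tau'=\frac{2M^2\beta}{1+2M^2}.$$
Then $1/M\le\tau'<\tau<\beta$. With $g^\perp=g-R^\top Rg$, the first inequality in (1.2) reads $\|g^\perp\|\le\tau\|Rg\|$.

**Parameters.** In this section, $C$ denotes positive constants depending only on $\sigma$. We fix $K\ge1$ sufficiently large in terms of $\sigma$, and then $\bar\lambda$ sufficiently small in terms of $\sigma$ and $K$. Let $\lambda_1\in(0,\bar\lambda]$ and $J\in\{1,2,\dots\}\cup\{\infty\}$. Define
$$\lambda_{j+1}=\lambda_j^{1.02},\quad \theta_j=\lambda_j^{20},\quad b_j=\lambda_j^{100},\quad c_j=K\lambda_j^{105},\quad \delta_j=\lambda_j^{160},\quad N_j=\lceil\lambda_j^{-42}\rceil .$$
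Set $a_j=\lambda_j^{101}$ for $j<J$. If $J<\infty$, set $a_J=b_J/K$ and $\varepsilon=a_J/4$. If $J=\infty$, set $\varepsilon=0$.

Since $\lambda_{j+1}/\lambda_j\le\bar\lambda^{0.02}$, we may assume that $C\lambda_j\le4^{-j}$ for the constants $C$ used below. For the same reason, a sum over $j$ of a fixed nonzero power of $\lambda_j$ is at most twice its largest term.

When $j$ is fixed, we omit it from these parameters and write $a'=a_{j+1}$ and $b'=b_{j+1}$. We will repeatedly use
$$\lambda^{101}\le a\le b/K,\qquad c\le\lambda^{104}\le a'\le\lambda^{102},\qquad \sum_ja_j/b_j\le2/K .$$

**Variables.** The coordinates are $u_0$ and $u_j,v_j,p_j,q_j$ for $1\le j\le J$. The operator $R$ selects the coordinates $u_j$ and $p_j$. We identify linear forms with their gradients and set
$$y_j=p_j+\theta_jq_j,\qquad w_j=\theta_jp_j-q_j,\qquad Q(x)=\tfrac12\sum_jw_j^2,\qquad A=\nabla^2Q .$$
The forms $y_j$ and $w_j$ are orthogonal, and $\|A\|\le2$. We write $w=(w_j)_j$. We also use the rescaled coordinates and target values
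$$U_{j-1}=a_ju_{j-1},\qquad V_j=b_jv_j,\qquad E_i=6-2^{-i}.$$
At $x_0$, let $U_0=E_0=5$ and let all other coordinates vanish.

**The recursion.** We prescribe linear forms $h_k$ and run the two-level method with gradient $g_k=h_k+Ax_k$ and Hessian $A$. Section 2.3 realizes these data by a convex function. The initial form is
$$h_0=a_1u_0-\beta a_1v_1-\sum_{j\ge1}2c_ju_j-\sum_{j\ge2}(\beta+B+1)a_jv_j .$$
In *stage* $j$ we gradually add to it, in order, the forms
$$\begin{aligned}
z_j^1&=-a\,u_{j-1}+(b+\beta a)v_j-Mb\,y_j+c\,u_j,\\
z_j^2&=Mb\,y_j+a'v_{j+1},\\
z_j^3&=-b\,v_j+(a'+c)u_j+Ba'v_{j+1}.
\end{aligned}$$
The coefficients of $h_k$ that change are listed below.

| | $u_{j-1}$ | $v_j$ | $y_j$ | $u_j$ | $v_{j+1}$ |
|---|---|---|---|---|---|
| start of stage $j$ | $a$ | $-\beta a$ | $0$ | $-2c$ | $-(\beta+B+1)a'$ |
| after adding $z_j^1$ | $0$ | $b$ | $-Mb$ | $-c$ | $-(\beta+B+1)a'$ |
| after adding $z_j^2$ | $0$ | $b$ | $0$ | $-c$ | $-(\beta+B)a'$ |
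| after adding $z_j^3$ | $0$ | $0$ | $0$ | $a'$ | $-\beta a'$ |

Earlier variables and all other $y_i$ have coefficient zero. The coefficients of $(u_i)_{i>j}$ have norm at most $\lambda^{107}$, and those of $(v_i)_{i>j}$ have norm at most $C\lambda^{102}$.

A *ramp* adds a form $z$ in $N$ equal parts and ends when the last part has been added. We call step $k$ an *adding step* for $z$ if $h_{k+1}=h_k+z/N$. At all other steps, $h_{k+1}=h_k$. Stage $j<J$ consists of five periods.

1. *Fine phase.* Iterate until $V_j\ge E_{2j-1}$.
2. *Ramp 1.* Add $z_j^1$. Let $\mu\in[0,1]$ be the fraction already added. Every step is an adding step, except for fine steps at which
$$(1+2M^2)\mu b>(1-\mu)\beta a .\tag{2.1}$$
3. *Alternating phase.* Iterate until $U_j\ge E_{2j}$. Here $\mu=1$. Let $\kappa_j$ be the number of steps taken.
4. *Ramp 2.* Add $z_j^2$. The adding steps are the fine steps.
5. *Ramp 3.* Add $z_j^3$. The adding steps are the fine steps.

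If $J<\infty$, the construction stops in stage $J$, after $\kappa_J=\lceil K^{-3}/\delta_J\rceil$ steps of the alternating phase. We call a fine step *late* if it belongs to ramp 1 or to the alternating phase and satisfies (2.1).

### 2.2. Analysis of the iterates

Let $\Delta$ denote the change over one step, and let $h[\cdot]$ denote a coefficient of $h_k$. Every step has $\Delta u_i=-h[u_i]/\alpha$. A fine step has $\Delta v_i=-h[v_i]/\alpha$, and a coarse step leaves $v_i$ unchanged.

Put $G_i=-h[y_i]\in[0,Mb_i]$. The $(p_i,q_i)$-components of $g$ are $(\theta_iw_i-G_i,\,-w_i-\theta_iG_i)$. Solving the Newton systems gives
$$\text{coarse step:}\quad \Delta y_i=\frac{G_i-\theta_iw_i}{\theta_i^2+\alpha},\qquad \theta_iw_i^+=\frac{\alpha\,\theta_iw_i+\theta_i^2G_i}{\theta_i^2+\alpha};\tag{2.2}$$
$$\text{fine step:}\quad \Delta y_i=\frac{(1+\theta_i^2)G_i}{\alpha},\qquad w_i^+=\frac{\alpha w_i}{1+\theta_i^2+\alpha}.\tag{2.3}$$
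We first determine which levels the test selects.

**Lemma 2.3.** *The following statements hold in stage $j$.*

*(a) Every step has $\alpha\le C\lambda^{40}$, and every coarse step has $\alpha\le C\lambda^{50}$. After a fine step, $\|w\|\le C\lambda^{120}$.*

*(b) All steps of the fine phase and of ramp 3 are fine.*

*(c) A late step directly follows a coarse step and has $\alpha\ge\sqrt\mu\,\lambda^{40}/2$.*

*(d) A coarse step of the alternating phase or of ramp 2 is not followed by a coarse step.*

*(e) The value of $y_j$ is nondecreasing.*

*Proof.* By (2.2) and (2.3), all $w_i$ are nonnegative and $\theta w_j\le Mb$. Before ramp 2 the coefficient $G_j$ is nondecreasing, so there we even have $\theta w_j\le G_j$. Moreover, $w_i=y_i=0$ before ramp 1 of stage $i$, and $w_i$ is nonincreasing after ramp 2 of that stage.

(a) Assume inductively that $\|(w_i)_{i<j}\|\le\lambda^{110}$ at the start of the stage, and hence throughout it. Then $\|Rg\|\le Cb$ and $\|g\|\le Cb/\theta=C\lambda^{80}$, which gives the bounds on $\alpha$. By orthogonality, $\|w\|\le\|g\|$. Thus (2.3) gives $\|w^+\|\le\alpha\|g\|\le C\lambda^{120}$. A stage $j<J$ can only end with a fine step, and $C\lambda_j^{120}\le\lambda_{j+1}^{110}$. This closes the induction.

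(b) In the fine phase, $\|Rg\|\le a+3c$ and $\|g^\perp\|\ge\beta a$. Ramp 3 starts after a fine step and has $G_j=0$, so there $\|Rg\|\le a'+2\lambda^{107}$ and $\|g^\perp\|\ge\beta a'$. Since $\beta>\tau$, the test fails in both cases.

(c) Consider an iterate of ramp 1 or of the alternating phase that follows a fine step and satisfies (2.1). Put $\nu=\max\{(1-\mu)a,\mu Mb\}\ge a/2$. By (2.1),
$$-\tau'\nu\le h[v_j]=\mu b-(1-\mu)\beta a\le\nu/M\le\tau'\nu .$$
Together with (a), this gives
$$\|g^\perp\|\le\tau'\nu+C\lambda^{102},\qquad \|Rg\|\ge\nu-C\lambda^{120}\ge a/4\ge\varepsilon .$$
Since $\nu\ge\lambda^{101}/2$ and $\tau'<\tau$, the step taken from this iterate is coarse. Hence a late step must follow a coarse step.

Condition (2.1) implies $\mu\ge\lambda/C\ge2/N$. The preceding coarse step therefore had $G_j\ge\mu Mb/2$, and by (a) its regularization was at most $\theta^2$. By (2.2), the late step starts with $w_j\ge\mu Mb/(4\theta)$. Thus $\alpha^2=\|g\|\ge\mu\lambda^{80}/4$.

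(d) Such a step does not change $h$. By (2.2),
$$|\theta w_j^+-G_j|\le\alpha Mb/\theta^2\le C\lambda^{110}.$$
At the next iterate, $\|Rg\|\le2c$ and $\|g^\perp\|\ge b$, so the test fails.

(e) By (2.2) and (2.3), it suffices to show that $G_j\ge\theta w_j$ at coarse steps. We know this up to and including the first step of ramp 2. A later coarse step of ramp 2 follows a fine step, so $\theta w_j\le C\lambda^{140}$. The test gives $|G_j-\theta w_j|\ge\sigma b-2c$. Since $G_j\ge0$, it follows that $G_j>\theta w_j$. $\square$

By (b), (c), and (d),
$$\text{each ramp has at most }2N\text{ steps and total length at most }C\lambda^{-2}.\tag{2.4}$$
By (c) and (d), coarse and fine steps alternate in the alternating phase. Its fine steps have $\alpha\ge\lambda^{40}/2$, and its coarse steps have $\sigma b\le\alpha^2\le Cb$. Each step of this phase therefore satisfies
$$0\le-\Delta v_j\le C\lambda^{60},\qquad 0\le\Delta y_j\le C\lambda^{60},\qquad -h_k(s_k)\le CK^2\delta .\tag{2.5}$$
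In the last bound, the $u$-coordinates contribute at most $Cc^2/\lambda^{50}$. The other terms contribute at most $Cb\lambda^{60}$.

**Lemma 2.4.** *Every period is finite, and the following statements hold.*

*(a) The sum of $1/\alpha_k$ over the fine phase of stage $j$ is at most $C/(ab)$. For $j<J$, we have $\delta\kappa_j\le Cc/(K^2a')$. Moreover, $\sum_j\delta_j\kappa_j\le2K^{-3}$.*

*(b) Until stage $j$ starts, $V_j\le\lambda$. Until its alternating phase starts, $cu_j\le\lambda$ and, if $j<J$, $U_j\le\lambda$.*

*(c) At all times, $0\le V_j\le E_{2j-1}+\lambda_j$ and $0\le U_{j-1}\le E_{2j-2}+\lambda_j$. Once $V_j$ or $U_j$ reaches its target, it never falls more than $1$ below its value at that moment. In particular, it stays at least $4$.*

*Proof.* Call the sum of $1/\alpha_k$ over a set of steps its *time*. Both $V_j$ and $U_j$, for $j\ge1$, start at zero and are nondecreasing until the end of the phase that they terminate.

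(a) In the fine phase, $\Delta V_j=\beta ab/\alpha$. This phase is therefore finite and has time at most $7/(\beta ab)$. In the alternating phase, $u_j$ increases at every step, and by at least $K\lambda^{55}/C$ at every coarse step. For $j<J$ this gives $\kappa_j\le C/(Ka'\lambda^{55})$, that is,
$$\delta\kappa_j\le Cc/(K^2a')\le C\lambda .$$
Summing over $j$ and using the definition of $\kappa_J$ proves (a).

(b) The fine phase has time at most $C\lambda^{-201}$. During ramps 1 and 2 we have $\|Rg\|\ge c$, and during ramp 3 we have $\|g\|\ge\beta a'$. Hence $\alpha\ge\lambda^{53}$ in the ramps, and their time is at most $C\lambda^{-95}$.

For $j<J$, the alternating phase has time at most $7/(a'c)\le7\lambda^{-209}$. Its fine steps have time at most $2\kappa_j\lambda^{-40}\le C\lambda^{-199}$. Thus a stage $i<J$ has time at most $C\lambda_i^{-209}$, and its fine steps have time at most $C\lambda_i^{-201}$.

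Since $201/1.02<198$, the fine steps before stage $j$ have time at most $C\lambda^{-198}$. Up to that point,
$$V_j\le Cab\lambda^{-198}\le\lambda .$$
Since $209/1.02<205$, all steps before the alternating phase of stage $j$ have time at most $C\lambda^{-205}$. Up to that point, $u_j\le Cc\lambda^{-205}=CK\lambda^{-100}$. This gives the other two bounds.

(c) The variable $V_j$ overshoots its target by at most $C\lambda^{140}$. By (2.4), the ramps change it by at most $C\lambda^{98}$. By (2.5), the alternating phase decreases it by at most $C\delta\kappa_j\le CK^{-3}$. After stage $j$ it is constant.

For $U_j$, the overshoot and the changes in ramps 2 and 3 total at most $C\lambda^{100}\le\lambda_{j+1}$. The next fine phase decreases $U_j$ by at most $Ca'/b'\le C/K$. The next ramp 1 decreases it by at most $C\lambda_{j+1}^{98}$, and afterwards it is constant. These last estimates also cover $U_0$, which starts at its target. $\square$

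The next lemma makes convex interpolation possible. Whenever part of a form is added, that form separates all later iterates from all earlier iterates and from the origin.

**Lemma 2.5.** *Let $k$ be an adding step for $z=z_j^r$, and put $t_k=\max_{i\le k}z(x_i)$. Then*
$$t_k\ge0,\qquad z(x_i)\ge t_k+\lambda_j^{170}\quad\text{for all }i>k .$$

*Proof.* **Case I: $r=1$.** Here
$$z=-U_{j-1}+(1+\beta a/b)V_j-Mb\,y_j+cu_j .$$
Consider the first three periods of stage $j$, with $\mu=0$ in the fine phase. A fine step satisfies
$$\alpha\,\Delta z=(1-\mu)a^2+(b+\beta a)\big[(1-\mu)\beta a-\mu b\big]-(1+\theta^2)\mu M^2b^2+(2-\mu)c^2 .$$
If the step is not late, the bracket is at least $2M^2\mu b$. Hence $\Delta z\ge c^2/\alpha\ge\lambda^{170}$. If the step is late, then $\alpha\Delta z\ge-C\mu b^2$. Lemma 2.3(c) then gives $\Delta z\ge-C_1\delta$, where $C_1$ depends only on $\sigma$. A coarse step satisfies
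$$\Delta z\ge\frac{c^2}{\alpha}-\frac{M^2b^2}{\theta^2}\ge\Big(\frac{K^2}{C}-M^2\Big)\delta\ge(2C_1+1)\delta .$$

By Lemma 2.4, $z\le C\lambda$ before stage $j$. It increases during the fine phase, and at the end of that phase
$$z\ge E_{2j-1}-E_{2j-2}-\lambda=2^{1-2j}-\lambda .$$
Ramp 1 therefore starts with $z$ positive and at least as large as all its earlier values.

Pair each late step with the coarse step preceding it. Over any run of consecutive steps within ramp 1 and the alternating phase, the total change of $z$ is then at least $-C_1\delta$. It is nonnegative unless the first step of the run is late. This proves the claim for all iterates up to the end of the alternating phase:

- If step $k$ is coarse, then $t_k\le z(x_k)+C_1\delta$ and $z(x_i)\ge z(x_{k+1})-C_1\delta$ for $i>k$. The separation is at least $\delta$.
- If step $k$ is fine, no earlier step of this stage is late, because (2.1) persists as $\mu$ increases. Step $k+1$ is not late either. Hence $t_k=z(x_k)$ and $z(x_i)\ge z(x_{k+1})\ge t_k+\lambda^{170}$.

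Now let $j<J$, and compare an iterate after the alternating phase with the iterate at the end of ramp 1. The value of $U_{j-1}$ is the same. By Lemma 2.4, $cu_j$ has grown by at least $3c/a'$. After stage $j$, $v_j$ is constant and $y_j$ is nonincreasing. By (2.4) and (2.5), the terms in $v_j$ and $y_j$ have therefore lost at most
$$C\delta\kappa_j+C\lambda^{98}\le\frac{Cc}{K^2a'}+C\lambda^{98}\le\frac{c}{a'},$$
where we used $c/a'\ge\lambda^3$. Thus $z$ is larger than at the end of ramp 1.

**Case II: $r=2$.** Here $z=Mb\,y_j+a'v_{j+1}$ vanishes at $x_0$. By Lemma 2.3(b) and (e), it is nondecreasing until the end of the fine phase of stage $j+1$. An adding step increases it by at least
$$\beta(a')^2/\alpha\ge\lambda^{168}/C\ge\lambda^{170}.$$
This proves the claim up to the end of that fine phase.

Compare any later iterate with the iterate at the end of ramp 2. By Lemma 2.4, $a'v_{j+1}$ has grown by at least $3a'/b'\ge3\lambda_{j+1}$. Once $G_j=0$, formulas (2.2) and (2.3) show that $y_j-w_j/\theta$ is nondecreasing. Since $w_j\le C\lambda^{120}$ at the end of ramp 2, $y_j$ has fallen by at most $C\lambda^{100}$. The resulting loss in $z$ is at most $C\lambda^{200}<3\lambda_{j+1}$.

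**Case III: $r=3$.** Here
$$z=-V_j+(1+c/a')U_j+Ba'v_{j+1}.$$
By Lemma 2.4, $z\le C\lambda$ until the alternating phase starts. During that phase and ramp 2, all three terms are nondecreasing. At the end of the alternating phase, $z\ge E_{2j}-E_{2j-1}-\lambda=4^{-j}-\lambda$. Ramp 3 therefore starts with $z$ positive and at least as large as all its earlier values.

Every step of ramp 3 and of the next fine phase is fine and satisfies
$$\alpha\,\Delta z\ge-(a'+c)a'+B\beta(a')^2\ge(a')^2 .$$
In ramp 3 this gives $\Delta z\ge\lambda^{170}$. In the next fine phase, $\alpha\Delta V_{j+1}=\beta a'b'$, and $V_{j+1}$ grows by at least $4$. So $z$ gains at least $4a'/(\beta b')$ during that phase.

Afterwards $v_j$ is constant, $U_j$ falls by at most $C\lambda_{j+1}^{98}$, and $V_{j+1}$ falls by at most $1$. Hence $z$ loses at most $3a'/(\beta b')+C\lambda_{j+1}^{98}$. This is less than the gain, because $a'/b'\ge\lambda_{j+1}$. $\square$

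### 2.3. Construction of the objective

Let $\varphi$ be the convex $C^2$ function that vanishes on $(-\infty,0]$ and satisfies
$$\varphi''(t)=\max\{0,\,2-4|t-\tfrac12|\}.$$
Then $0\le\varphi'\le1$ and $0\le\varphi''\le2$. Moreover, $\varphi''$ is $4$-Lipschitz, and $\varphi(t)=t-\frac12$ for $t\ge1$.

**Lemma 2.6.** *There is a convex $C^2$ function $F$ with $F(0)=0$ such that, at every constructed iterate,*
$$\nabla F(x_k)=h_k,\qquad \nabla^2F(x_k)=0,\qquad F(x_k)\ge4 .$$
*The norms of $\nabla F$ and $\nabla^2F$, and the Lipschitz constant of $\nabla^2F$, are at most $\lambda_1$.*

*Proof.* For each form $z=z_j^r$ added in the construction, put $m=\lambda_j^{170}$. Define
$$\rho_z(t)=\frac m{N_j}\sum_{k\text{ adding for }z}\varphi\Big(\frac{t-t_k}{m}\Big),\qquad F(x)=h_0(x)+\sum_z\rho_z(z(x)).$$
The function $F$ is convex. By Lemma 2.5, the argument of the term indexed by $k$ is at most $0$ at the origin and at $x_0,\dots,x_k$. It is at least $1$ at all later iterates. This gives the stated derivatives at the iterates, as well as $F(0)=0$ and $F(x_0)=5$.

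Lemma 2.5 also shows that, for a fixed $z$, the intervals $(t_k,t_k+m)$ are disjoint. Hence $0\le\rho_z'\le1$ and $0\le\rho_z''\le2/(Nm)$, and $\rho_z''$ is $4/(Nm^2)$-Lipschitz. Since $\|z\|\le C\lambda^{100}$, the term $\rho_z\circ z$ contributes at most $C\lambda^{100}$, $C\lambda^{72}$, and $C\lambda^2$ to the three global bounds, respectively. The sums of these contributions, together with $\|h_0\|\le C\lambda_1^{100}$, are at most $\lambda_1$. The same estimates justify termwise differentiation when $J=\infty$.

By convexity, $F(x_k)-F(x_{k+1})\le-h_k(s_k)$. In a fine phase, the right-hand side equals $\|h_k\|^2/\alpha_k\le Ca^2/\alpha_k$. By Lemma 2.4(a), these terms sum to at most $Ca/b$. Using (2.4) and (2.5) for the other periods, we obtain
$$F(x_0)-F(x_k)\le C\sum_j\Big(\frac{a_j}{b_j}+\lambda_j^{98}+K^2\delta_j\kappa_j\Big)\le\frac CK\le1 .\qquad\square$$

*Proof of Theorems 2.1 and 2.2.* If $J<\infty$, put $\Gamma=\max_k\|x_k\|\ge5/a_1$ and $\psi(x)=\sqrt{1+\|x\|^2/\Gamma^2}$. If $J=\infty$, put $\psi\equiv1$. Define
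$$f=Q+\psi+\varphi(F-\psi).\tag{2.6}$$
The map $(s,t)\mapsto t+\varphi(s-t)$ is convex and nondecreasing in both arguments, so $f$ is convex. The first three derivatives of $\psi$ have norm at most $\lambda_1$. By the chain rule, the norm and the Lipschitz constant of $\nabla^2(f-Q)$ are at most $C\lambda_1$. In particular, $\nabla^2f$ is $2$-Lipschitz and has norm at most $3$.

We have $f\ge\psi\ge1=f(0)$, so the origin is a minimizer. For finite $J$, it is the only minimizer and all sublevel sets are bounded.

Near each constructed iterate, $F-\psi>1$, and therefore $f=Q+F-\frac12$ there. Consequently,
$$\nabla f(x_k)=h_k+Ax_k,\qquad \nabla^2f(x_k)=A,\qquad f(x_k)-f^*>2 .$$
Thus the two-level method applied to $f$ generates exactly the constructed iterates.

Given a sufficiently small $\varepsilon>0$, set $\lambda_J=(4K\varepsilon)^{1/100}$, so that $\varepsilon=a_J/4$. Choose $J$ such that
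$$\lambda_1=\lambda_J^{1.02^{-(J-1)}}\in(\bar\lambda^{1.02},\bar\lambda].$$
The dimension is then $4J+1=\mathcal O(\ln\ln(1/\varepsilon))$. The construction has at least $\kappa_J\ge K^{-3}(4K\varepsilon)^{-8/5}$ steps. Moreover, $\|x_0\|=5/a_1\le\bar D:=5\bar\lambda^{-104}$, a bound depending only on $\sigma$. For Theorem 2.2, take $J=\infty$ and $\lambda_1=\bar\lambda$.

Finally, let $t=\min\{2H/(3L),\,D_0/\bar D\}$. Replace $f(x)$ by $\frac L2t^3f(x/t)$ and $x_0$ by $tx_0$. The new pair satisfies Assumption 1.1. With constant $L$ and tolerance $\frac L2t^2\varepsilon$, the method generates the points $tx_k$. Their objective gaps exceed $\eta_0=Lt^3$. $\square$

## 3. The multilevel Newton method with gradient regularization

In this section, $C$ may depend on $\sigma,L,H,D_0$. Write
$$\gamma_k=\|g_k\|,\qquad e_k=f(x_k)-f(x_{k+1}).$$
We use the following estimates, which are [10, Lemmas 3.2 and 3.3] for exact Hessians and operators of norm one.

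**Lemma 3.1 ([10]).** *Under Assumptions 1.1 and 1.2, an update of Algorithm 1.1 on any level $i$ with $R_ig_k\neq0$ satisfies*
$$e_k\ge\tfrac12\big\langle R_ig_k,(R_i\nabla^2f(x_k)P_i+\alpha_kI)^{-1}R_ig_k\big\rangle,\qquad \|R_ig_{k+1}\|\le2\alpha_k\|s_k\| .$$

The first estimate implies $e_k\ge\frac12\alpha_k\|s_k\|^2$ and $e_k\ge\|R_ig_k\|^2/(2(H+\alpha_k))$. Since the gradient is $H$-Lipschitz, $\sum_ke_k\le HD_0^2/2$ and $\gamma_k\le HD_0$. Using $\sigma\gamma_k\le\|R_{i_k}g_k\|\le\gamma_k$, we obtain
$$\|s_k\|\le C,\qquad \gamma_k^2\le Ce_k,\qquad \sqrt{\gamma_k}\,\|s_k\|^2\le Ce_k .\tag{3.1}$$

Call step $k$ *confirmed* if $\|R_{i_k}g_{k+1}\|\ge\sigma\gamma_{k+1}$, so that it would pass the look-ahead test. Every fine step is confirmed. For a confirmed step, Lemma 3.1 gives $\sigma\gamma_{k+1}\le2\alpha_k\|s_k\|$, and hence
$$\gamma_{k+1}\|s_k\|\le\frac4\sigma e_k,\qquad \gamma_{k+1}^2\le C\sqrt{\gamma_k}\,e_k .\tag{3.2}$$
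If step $k$ is not confirmed, row-nestedness shows that no level $i\le i_k$ satisfies (1.2) at $x_{k+1}$. Thus $i_{k+1}>i_k$, and
$$\text{at most }\ell\text{ consecutive steps are unconfirmed.}\tag{3.3}$$

### 3.1. Sharp stagnation time for row-nested restriction operators

**Theorem 3.2.** *Suppose that Assumption 1.2 holds, and let $\eta_0,\varepsilon_0,C_0$ be as in Theorem 2.1.*

*(a) Let $0<\varepsilon\le\varepsilon_0$ and $\min\{n_1,n-n_\ell\}\ge C_0\ln\ln(1/\varepsilon)$. There is a pair $(f,x_0)$ satisfying Assumption 1.1, with a unique minimizer and bounded sublevel sets, for which Algorithm 1.1 gives $f(x_k)-f^*>\eta_0$ for all $k\le\varepsilon^{-8/5}/C_0$.*

*(b) For every $\eta>0$ there is $C_\eta$, depending only on $\eta,\sigma,L,H,D_0$, with the following property. For every $\varepsilon\in(0,1]$ and every pair satisfying Assumption 1.1, Algorithm 1.1 reaches $f(x_k)-f^*\le\eta$ within $C_\eta\,\ell\,\varepsilon^{-8/5}$ iterations.*

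*Proof.* (a) Choose orthonormal coordinates on $\mathbb R^n$ such that the directions $u_j,p_j$ lie in $\operatorname{range}(P_1)$ and the directions $v_j,q_j$ lie in $\ker R_\ell$. Let $S$ be the span of these directions. Define $f$ by (2.6), where $Q$ and $F$ ignore the remaining coordinates and $\psi$ uses the full norm.

On $S$, every projector $P_iR_i$ with $i\le\ell$ acts as the projector onto the coordinates $u_j,p_j$. All coarse levels therefore give the same test. The step on level $i$ is the unique $s\in\operatorname{range}(P_i)$ satisfying $P_iR_i(g+As)+\alpha s=0$, and the coarse step of Section 2 satisfies this equation. Hence the iterates are those of Section 2. Rescaling as before proves (a).

(b) Let $C$ also depend on $\eta$, but not on $\ell$. Suppose that $f(x_T)-f^*>\eta$, and consider the steps $k<T$.

*Steps with $\gamma_k\ge\varepsilon$.* By (3.1) and (3.2), a confirmed step has $\gamma_{k+1}^2\le Ce_k^{5/4}$. Hence at most $C\varepsilon^{-8/5}$ confirmed steps have $\gamma_{k+1}\ge\varepsilon$.

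An unconfirmed step is coarse, so it has $\gamma_k\ge\varepsilon$. Every maximal run of unconfirmed steps therefore starts at $k=0$ or follows one of the confirmed steps just counted. By (3.3), there are at most $C\ell\varepsilon^{-8/5}$ unconfirmed steps. Any step $k\ge1$ with $\gamma_k\ge\varepsilon$ follows a step of one of these two kinds. So at most $C\ell\varepsilon^{-8/5}$ steps have $\gamma_k\ge\varepsilon$.

*Distance to the minimizer.* By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{k\text{ unconfirmed}}\|s_k\|\le C\varepsilon^{-1/4}\sum_{k\text{ unconfirmed}}\sqrt{e_k}\le C\sqrt\ell\,\varepsilon^{-21/20}.$$
Put $r_k=1+\|x_k-x^*\|$. Convexity gives $\gamma_k\ge\eta/r_k$ for $k\le T$, and (3.1) gives $r_{k+1}\le Cr_k$. By (3.2), a confirmed step then satisfies $\|s_k\|\le Ce_kr_k$, so $r_{k+1}\le(1+Ce_k)r_k$. Since $\sum_ke_k\le C$, we conclude that
$$r_k\le C\sqrt\ell\,\varepsilon^{-21/20},\qquad \gamma_k^2\ge\frac{\varepsilon^{21/10}}{C\ell}\qquad(k\le T).$$

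*Steps with $\gamma_k<\varepsilon$.* These steps are fine, hence confirmed. By (3.2),
$$e_k\ge\frac{\gamma_{k+1}^2}{C\sqrt\varepsilon}\ge\frac{\varepsilon^{8/5}}{C\ell}.$$
There are at most $C\ell\varepsilon^{-8/5}$ of them. Adding the two counts gives $T\le C\ell\varepsilon^{-8/5}$. $\square$

For fixed $\ell$ and fixed $\eta\in(0,\eta_0]$, the worst-case iteration count over all dimensions is therefore $\Theta(\varepsilon^{-8/5})$. The target accuracy $\eta$ stays fixed in this statement, and only the tolerance in the level test decreases. Part (a) also shows that any dimension-free bound $f(x_k)-f^*\le C(\varepsilon)k^{-2}$ under Assumption 1.1 must have $C(\varepsilon)=\Omega(\varepsilon^{-16/5})$.

### 3.2. Variants with a rate in the initial distance

**Proposition 3.3.** *Suppose that Assumptions 1.1 and 1.2 hold. Consider any of the following methods:*

*(a) the full-space method, in which every step is fine;*

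*(b) the updates of Algorithm 1.1, with levels chosen so that every coarse step satisfies (1.1);*

*(c) the level selection of Algorithm 1.1 with any $\varepsilon\ge0$, and the step $s_k=P_{i_k}d$, where $d$ minimizes*
$$\langle R_{i_k}g_k,d\rangle+\tfrac12\langle R_{i_k}\nabla^2f(x_k)P_{i_k}d,d\rangle+\tfrac L6\|d\|^3 .$$

*Then $f(x_k)-f^*\le Ck^{-p}$ for $k\ge1$. The exponent $p>0$ depends only on $\sigma$ and $\ell$, and $C$ depends only on $\sigma,\ell,L,H,D_0$.*

*Proof.* Cut the sequence of steps after each confirmed step. In (a) and (b), every resulting block is a single step. In (c), a block has at most $\ell+1$ steps, because (3.3) uses only the selection rule.

Let a block have total length $S$, objective decrease $e$, and final gradient norm $\gamma$. We claim that
$$S\le C,\qquad \gamma S\le\Lambda e,\qquad \gamma^2\le Ce,\qquad\text{where }\Lambda=12(\ell+1)/\sigma .\tag{3.4}$$
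For (a) and (b), this follows from (3.1) and (3.2). For (c), apply [8, Lemmas 3 and 4] to $d\mapsto f(x_k+P_{i_k}d)$. They give
$$e_k\ge\tfrac L{12}\|s_k\|^3,\qquad \|R_{i_k}g_{k+1}\|\le L\|s_k\|^2 .$$
Hence $S\le(\ell+1)(12e/L)^{1/3}$ and $\gamma\le(L/\sigma)(12e/L)^{2/3}$. Together with $e\le HD_0^2/2$, these imply (3.4).

Let $\xi_m$ be the objective gap after $m$ blocks. Choose a constant $\bar r_0\ge D_0$ that bounds all block lengths, and let $\bar r_m$ be $\bar r_0$ plus the total length of the first $m$ blocks. At the end of block $m$, convexity gives $\gamma\ge\xi_m/\bar r_m$. By (3.4), the bound $\bar r_m\le2\bar r_{m-1}$, and Bernoulli's inequality,
$$\xi_{m-1}\ge\xi_m\Big(1+\frac{S}{2\Lambda\bar r_{m-1}}\Big)\ge\xi_m\Big(\frac{\bar r_m}{\bar r_{m-1}}\Big)^{1/(2\Lambda)} .$$
Thus $\bar r_m\xi_m^{2\Lambda}$ is nonincreasing, and so it is at most $C$. The last inequality in (3.4) now gives
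$$\xi_{m-1}-\xi_m\ge\xi_m^{2+4\Lambda}/C .$$
Summing and using monotonicity yields $m\,\xi_m^{2+4\Lambda}\le C$. The first $k$ steps contain at least $\lfloor k/(\ell+1)\rfloor$ complete blocks, so the result holds with $p=1/(2+4\Lambda)$. $\square$

We have not optimized $p$. For the comparison with Theorem 3.2, it is enough that all three variants reach any fixed accuracy in a number of iterations independent of $\varepsilon$, $D$, and the dimension.

## 4. Conclusions

In the results of [11], the sublevel-set radius cannot be replaced by the initial distance uniformly in the tolerance and the dimension, even at the price of a slower rate. For a fixed number of row-nested levels with orthonormal rows, reaching a fixed small accuracy takes $\Theta(\varepsilon^{-8/5})$ iterations in the worst case. The look-ahead test prevents this stagnation. Cubic regularization also prevents it, without a trial step for level selection.

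The constants in our example are far from practical, so the example does not predict behavior on typical instances. Our results also leave open the cases of a fixed dimension and of an adaptively estimated $L$.
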